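# Power Laws of Membership Inference Vulnerability for Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a class-mean model of fine-tuning with Gaussian features, Tobaben et al. (2025) proved that the advantage of a membership inference attack (MIA) at a fixed false positive rate decays like $S^{-1/2}$, where $S$ is the number of examples per class. They left other distributions, and heavy tails in particular, open. We remove every assumption on the distribution. For any feature distribution and any target, either the optimal attack is perfect for all $S$, or $\sqrt S$ times its advantage converges to a finite constant, which we identify. For distributions with a density, the constant is governed by the directions of finite variance alone. In the domain of attraction of a $\gamma$-stable law we also find the exact asymptotics, uniformly over targets. The exponent becomes $\min(1,1/\gamma)$, but for $\gamma<2$ the vulnerability of the most exposed training example does not decay at all.

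## 1 Introduction

MIAs (Shokri et al., 2017; Carlini et al., 2022) test whether a given example was used to train a model. Without differential privacy, the example is protected mainly by the randomness of the rest of the training set. It is therefore important to know how fast this protection grows with the amount of data.

Tobaben et al. (2025) observed a power law for fine-tuned classifiers and explained it in a model that represents each class by its empirical mean. For Gaussian features with class mean $m$ and covariance $\Sigma$, their main theorem (Theorem 2 there) states that the likelihood ratio attack LiRA on a target $x$ satisfies

$$
\log(\mathrm{TPR}-\mathrm{FPR})=-\tfrac12\log S-\tfrac12\Phi^{-1}(\mathrm{FPR})^2+\log\frac{|\langle x,x-m\rangle|}{\sqrt{2\pi\,x^\top\Sigma x}}+O(S^{-1/2}).
\tag{1}
$$

Gaussianity is used both to compute the law of the score and to conclude that LiRA is optimal. The central limit theorem cannot simply replace it. The advantage is no larger than the usual error of normal approximation, an optimal attack can exploit fine structure that a weak limit does not see, and a general distribution has no limit law.

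We prove a version of (1) that holds for the optimal attack under every distribution. The idea is to regard the advantage of a test as a function of the target. After multiplication by $\sqrt S$, these functions are weakly compact, and their limits are forced to be additive. This reduces the attack to a quadratic optimization problem.

**Related work.** Attacks on released means go back to Homer et al. (2008), Sankararaman et al. (2009) and Dwork et al. (2015). Azize and Basu (2025) identified the Mahalanobis distance as the per-example leakage of a mean. They assume independent coordinates with $4+\delta$ moments, and dimension proportional to the sample size, a regime that we do not treat. Aubinais et al. (2025) proved $O(S^{-1/2})$ upper bounds, averaged over targets, for mean-based procedures under regularity conditions, and also analyzed discrete data. Dorseuil et al. (2026) relate per-example vulnerability to leverage scores in linear models. To our knowledge, no earlier result gives the per-example limit for arbitrary distributions, or the rate under infinite variance.

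We use several classical ideas. The qualitative dichotomy for successive convolution powers is the zero-two law of Ornstein and Sucheston (1970). Upper bounds of order $S^{-1/2}$ are familiar from coupling (Lindvall, 1992) and, in Kolmogorov distance, from Arak and Zaitsev (1988). Our addition is the existence and value of the limit. Our main tool is the decomposition of Hoeffding (1948), used as in the maximal correlation inequality of Dembo et al. (2001); see also Johnson (2019). The order $1/S$ appears as a lower barrier for powers of operators in Kalton et al. (2004), and as an upper bound for certain heavy-tailed laws on the integers in Dungey (2011). Our local limit step follows Prokhorov (1952) and Stone (1965).

**List of contributions.**

1. *A power law with no distributional assumption.* For every distribution and target, the optimal attack is either always perfect or has advantage $(\varphi(\Phi^{-1}(\mathrm{FPR}))\kappa+o(1))/\sqrt S$, with an explicit $\kappa<\infty$ (Theorem 1).
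2. *The constant.* We compute $\kappa$ for distributions with an absolutely continuous component and for discrete distributions (Theorem 2). This extends (1) and its average-case version far beyond Gaussian features (Corollaries 3 and 4).
3. *Heavy tails.* The advantage never decays faster than $1/S$ (Proposition 5). In stable domains of attraction we determine it up to a factor $1+o(1)$, uniformly over targets (Theorem 6 and Corollary 7).
4. *The most vulnerable example.* We find the rate for the worst training example and show that it can fail to decay (Corollary 8).

## 2 Background

**Notation.** Let $P$ be a Borel probability measure on $\mathbb R^d$, let $X,X_1,X_2,\dots$ be i.i.d. with law $P$, and put $T_n=X_1+\dots+X_n$, with $T_0=0$. Products and powers of measures are convolutions. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities. The standard normal density and distribution function are $\varphi$ and $\Phi$. We call $P$ *spread out* if some $P^k$ has a nonzero absolutely continuous component.

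**Measuring MIA vulnerability.** An attack is a Borel function $\psi$ with values in $[0,1]$, giving the probability of declaring membership. We fix the false positive rate $\mathrm{FPR}=\alpha\in(0,1)$ and measure the advantage $\mathrm{TPR}-\alpha$. Throughout,

$$c_\alpha=\varphi(\Phi^{-1}(\alpha)),\qquad \bar\alpha=\min(\alpha,1-\alpha).$$

**LiRA** (Carlini et al., 2022) is a likelihood ratio test between the IN and OUT laws of a score. With the true laws it is the optimal attack on that score, by the Neyman–Pearson lemma. The version analyzed by Tobaben et al. fits two Gaussians with a shared scale. It is therefore a one-sided threshold test on the score, and we call it *Gaussian LiRA*. We randomize at the threshold when needed to obtain level exactly $\alpha$.

## 3 Theoretical analysis

### 3.1 The simplified model without Gaussianity

The classifier stores the mean of the $S$ training features of each class and scores a point by its inner products with these means. As in the proofs of Tobaben et al., examples are drawn independently. The other classes then carry no information about the target, so their number is irrelevant.

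Let $P$ be the feature distribution of the target's class. An attacker who knows $P$ and sees the class mean must distinguish

$$Q_S^{\rm out}=P^S\qquad\text{from}\qquad Q_S^{\rm in}=\delta_xP^{S-1}.$$

Define

$$A_S(x)=\sup\{\mathbb E\psi(x+T_{S-1})-\alpha:\ \mathbb E\psi(T_S)=\alpha\},\qquad \tau_S(x)=\tfrac12\|Q_S^{\rm in}-Q_S^{\rm out}\|.$$

The attacker in (1) sees only the inner product of $x$ with the class mean. This is the same problem in dimension one, with $X$ replaced by $\langle x,X\rangle$ and the target by $\langle x,x\rangle$. Our results therefore apply to both attackers.

### 3.2 Per-example MIA vulnerability

Call a Borel function $h:\mathbb R^d\to\mathbb R$ *additive* for $(P,x)$ if its total over the training set can be read from the released sum. Formally, for every $k\ge1$ there must be a Borel function $H_k$ such that, almost surely,

$$H_k(T_k)=\sum_{i\le k}h(X_i),\qquad H_k(x+T_{k-1})=h(x)+\sum_{i<k}h(X_i).\tag{2}$$

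Additive functions form a vector space containing the affine functions. Set

$$\kappa(x)=\sup\{h(x):\ h\text{ additive},\ \mathbb Eh(X)=0,\ \mathbb Eh(X)^2\le1\}\in[0,\infty].$$

**Theorem 1 (Per-example power law for every distribution).** *For every $P$, every $x$ and every $\alpha\in(0,1)$, exactly one of the following holds.*

*(a) $\tau_S(x)=1$ for all $S$. Then $\kappa(x)=\infty$ and $A_S(x)=1-\alpha$ for all $S$.*

*(b) $\tau_k(x)<1$ for some $k$. Then $\kappa(x)<\infty$ and*

$$\lim_{S\to\infty}\sqrt S\,A_S(x)=\varphi(\Phi^{-1}(\alpha))\,\kappa(x).\tag{3}$$

*Moreover, for every such $k$ and all $S\ge k$,*

$$A_S(x)\le\tau_S(x)\le\sqrt{\frac kS\cdot\frac{\tau_k(x)}{1-\tau_k(x)}}.\tag{4}$$

*Proof.* See Appendix A.2.

We call $x$ *non-singular* in case (b). If also $\kappa(x)>0$, then (3) reads

$$\log(\mathrm{TPR}-\mathrm{FPR})=-\tfrac12\log S-\tfrac12\Phi^{-1}(\mathrm{FPR})^2+\log\frac{\kappa(x)}{\sqrt{2\pi}}+o(1).$$

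Thus the exponent and the Gaussian dependence on the FPR in (1) do not come from Gaussian data. No distribution produces a fixed target whose vulnerability tends to zero more slowly than $S^{-1/2}$.

The theorem can also be applied to a transformed feature such as $(X,XX^\top)$. It then bounds every attack on a classifier computed from the corresponding sums.

### 3.3 The constant and the power law for LiRA

Let $V=\{u:\mathbb E\langle u,X\rangle^2<\infty\}$ be the subspace of finite-variance directions, and define

$$\operatorname{Mah}(x)=\sup\{\langle u,x\rangle-\mathbb E\langle u,X\rangle:\ u\in V,\ \operatorname{Var}\langle u,X\rangle\le1\}.$$

If $P$ has mean $m$ and invertible covariance $\Sigma$, then $\operatorname{Mah}(x)^2=(x-m)^\top\Sigma^{-1}(x-m)$.

**Theorem 2 (The constant).**

*(a) If $P$ is spread out, then every $x$ is non-singular and $\kappa(x)=\operatorname{Mah}(x)$. No moment is required.*

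*(b) Let $P$ be purely atomic, let $z_0$ be an atom, and let $\Gamma$ be the group generated by the differences of atoms. Then $x$ is non-singular if and only if $x-z_0\in\Gamma$. In that case the additive functions are, $(P+\delta_x)$-a.e., exactly the functions $c+\ell(\cdot-z_0)$ with $\ell:\Gamma\to\mathbb R$ a group homomorphism. In particular:*

- *if $\Gamma$ is discrete, then $\kappa(x)=\operatorname{Mah}(x)$;*
- *if the nonzero differences $z-z_0$ of atoms are linearly independent over $\mathbb Q$ and $x$ is an atom, then $\kappa(x)^2=1/P(\{x\})-1$.*

*Proof.* See Appendix A.3.

In case (a), directions of infinite variance give the attacker nothing at order $S^{-1/2}$, however they depend on the other directions. Case (b) shows that the constant is not always a Mahalanobis distance.

**Corollary 3 (Per-example LiRA power law).** *Suppose that $Y=\langle x,X\rangle$ has variance $\sigma^2\in(0,\infty)$, that $\langle x,x\rangle\ne\mathbb EY$, and that $\langle x,x\rangle$ is non-singular for the law of $Y$. Then Gaussian LiRA satisfies*

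$$\log(\mathrm{TPR}-\alpha)=-\tfrac12\log S-\tfrac12\Phi^{-1}(\alpha)^2+\log\frac{|\langle x,x\rangle-\mathbb EY|}{\sigma\sqrt{2\pi}}+o(1).$$

*If the law of $Y$ is spread out, non-singularity is automatic and Gaussian LiRA is asymptotically optimal among attacks on the score. If in addition $\mathbb E|Y|^3<\infty$, the remainder is $O(S^{-1/2})$.*

*Proof.* See Appendices A.4 and A.7.

Corollary 3 contains (1), including its remainder. For the average case, put $\bar A_S=\mathbb EA_S(X)$. As in Tobaben et al., each target is attacked at the same level $\alpha$.

**Corollary 4 (Average-case power law).** *If $P$ is spread out and $\mathbb E|X|<\infty$, then $\sqrt S\,\bar A_S\to c_\alpha\,\mathbb E\operatorname{Mah}(X)$.*

*Proof.* See Appendix A.4.

### 3.4 Heavy-tailed features

If $P$ is spread out and every direction has infinite variance, then $\kappa=0$ and the decay is faster than $S^{-1/2}$. It cannot be arbitrarily fast.

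**Proposition 5.** *If $P$ is not a point mass, there is $S_0$ such that $A_S(x)\ge\bar\alpha/(2eS)$ for all $x$ and all $S\ge S_0$.*

*Proof.* See Appendix A.5.

To find the exact rate, we use the following assumption.

**Assumption (D$_\gamma$).** $P$ is spread out, and there are $B_n>0$ and $\mu_n\in\mathbb R^d$ such that $(T_n-n\mu_n)/B_n$ converges in law to a stable vector $Z$ of index $\gamma\in(0,2]$ that is not supported on a hyperplane.

Then $B_n=n^{1/\gamma+o(1)}$. We take $\mu_n=m=\mathbb EX$ if $\gamma>1$ and $\mu_n=0$ if $\gamma<1$. Every spread-out law with finite covariance satisfies (D$_2$) with $B_n=\sqrt n$.

Let $f_t$ be the density at time $t$ of the Lévy process whose value at time $1$ has the law of $Z$. Write $f=f_1$, and let $\dot f$ be the right derivative of $t\mapsto f_t$ in $L^1$ at $t=1$. For integrable $g$ with $\int g=0$, put

$$\Psi(g)=\sup\Big\{\int\psi g:\ 0\le\psi\le1,\ \int\psi f=\alpha\Big\}.$$

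**Theorem 6 (Uniform asymptotics).** *Assume (D$_\gamma$) and let $v=(x-\mu_S)/B_S$. As $S\to\infty$, uniformly in $x\in\mathbb R^d$,*

$$A_S(x)=(1+o(1))\,\Psi\big(f(\cdot-v)-f-\dot f/S\big)\ \asymp\ \min(1,|v|)+\frac1S.$$

*Proof.* See Appendix A.6.

The two terms have different origins. Inserting the target shifts the sum, and it also removes one random summand. For $\gamma<1$ and a fixed target, the second effect dominates.

**Corollary 7 (Heavy-tailed power laws).** *Assume (D$_\gamma$) and fix $x$.*

1. *If $\gamma>1$ and $x\neq m$, then $B_SA_S(x)\to\Psi(-\langle x-m,\nabla f\rangle)>0$.*
2. *If $\gamma<1$, then $S\,A_S(x)\to\Psi(-\dot f)>0$. This limit does not depend on $x$.*
3. *If $\gamma=1$, then $A_S(x)=S^{-1+o(1)}$.*

*In all cases $\bar A_S=S^{-\min(1,1/\gamma)+o(1)}$.*

*Proof.* See Appendix A.7.

### 3.5 Individual MIA vulnerability

Uniformity in Theorem 6 lets us study the most exposed example in a training class. Put $A_S^{\max}=\max_{i\le S}A_S(X_i)$.

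**Corollary 8 (Worst-case vulnerability).** *Assume (D$_\gamma$).*

1. *If $\gamma=2$, then $A_S^{\max}\to0$ in probability. If $P$ has finite covariance, then*
$$A_S^{\max}=(1+o_{\mathbb P}(1))\,c_\alpha S^{-1/2}\max_{i\le S}\operatorname{Mah}(X_i).$$
*In particular, if $\mathbb P(|X|>r)$ is regularly varying with index $-p$, where $p>2$, then $A_S^{\max}=S^{-1/2+1/p+o_{\mathbb P}(1)}$.*
2. *If $\gamma<2$, then for every $\eta>0$ there is $c>0$ such that $\mathbb P(A_S^{\max}\ge c)\ge1-\eta$ for all large $S$.*

*Proof.* See Appendix A.7.

For multivariate Student features with $p$ degrees of freedom, the rates are as follows, up to factors $S^{o(1)}$.

| Tail index | Fixed target $x\ne m$, and average | Most vulnerable example |
|---|---|---|
| $p>2$ | $S^{-1/2}$ | $S^{-1/2+1/p}$ |
| $1<p<2$ | $S^{-1/p}$ | no decay |
| $p\le1$ (any $x$) | $S^{-1}$ | no decay |

**Remark 9.** Heavy tails also make Gaussian LiRA suboptimal. Let $d=1$, $1<\gamma<2$ and $x\ne m$, and let $Z$ be symmetric. As $S\to\infty$, the ratio of the optimal advantage to that of Gaussian LiRA converges. For small $\alpha$ the limit is at least $c\,\alpha^{-1/\gamma}$ (Appendix A.7).

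## 4 Discussion

In the class-mean model, the power law of Tobaben et al. needs no Gaussianity. Its consequence for the most vulnerable examples does depend on the tails. Heavier tails can speed up the decay of the average while stopping the decay of the maximum.

Tobaben et al. measured slopes near $-0.5$ for quantiles of individual vulnerability and near $-0.27$ for the maximum. Corollary 8 produces this pair of slopes when $p\approx4.3$. We have not tested whether feature tails are the actual cause. Sampling shadow datasets from a finite pool also biases such measurements (Jälkö et al., 2026).

**Broader impact.** Under heavy tails, an audit can be too optimistic if it reports only an average or uses only a threshold attack at low FPR.

**Limitations.** We treat class means, not heads trained by cross-entropy or networks trained from scratch. The distribution and dimension are fixed in the limits, although (4) is non-asymptotic. Theorem 1 gives no rate of convergence in (3). The attacker knows $P$, observes exact real numbers, and knows no other training example.

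## References

- T. Arak and A. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174, 1988.
- E. Aubinais, E. Gassiat and P. Piantanida. Fundamental limits of membership inference attacks on machine learning models. *JMLR* 26, 2025.
- A. Azize and D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. *AISTATS*, 2025.
- V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2016.
- N. Carlini et al. Membership inference attacks from first principles. *IEEE S&P*, 2022.
- A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 2001.
- V. Dorseuil, J. Atif and O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919, 2026.
- N. Dungey. Subordinated discrete semigroups of operators. *Trans. AMS* 363, 2011.
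- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics* 4, 2008.
- J. Jälkö, G. Pradhan, O. Räisä and A. Honkela. On reliability of membership inference vulnerability evaluation. arXiv:2605.25819, 2026.
- O. Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. arXiv:1905.11913, 2019.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- N. Kalton, S. Montgomery-Smith, K. Oleszkiewicz and Y. Tomilov. Power-bounded operators and related norm estimates. *J. London Math. Soc.* 70, 2004.
- T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.
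- M. Meerschaert and H.-P. Scheffler. *Limit Distributions for Sums of Independent Random Vectors*. Wiley, 2001.
- D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.* 41, 1970.
- Yu. Prokhorov. A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83, 1952.
- S. Sankararaman, G. Obozinski, M. Jordan and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics* 41, 2009.
- R. Shokri, M. Stronati, C. Song and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.
- S. Sirazhdinov and M. Mamatov. On convergence in the mean for densities. *Theory Probab. Appl.* 7, 1962.
- C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.
- M. Tobaben, H. Ito, J. Jälkö, Y. He and A. Honkela. Impact of dataset properties on membership inference vulnerability of deep transfer learning. *NeurIPS*, 2025. arXiv:2402.06674.

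## A Details of Section 3

The positive constants $K$ and $c$ may change from line to line. We omit the argument $x$ from $\tau_n$ when it is fixed.

### A.1 Two lemmas on sums

**Lemma A.1 (Hoeffding projections).** *Let $F$ be a bounded symmetric function of $X_1,\dots,X_n$. Put $F_k=\mathbb E[F\mid X_1,\dots,X_k]-\mathbb EF$ and write $F_1=g(X_1)$. For $1\le k\le n$,*

$$\mathbb EF_k^2\le\frac kn\operatorname{Var}F,\qquad \mathbb E\Big(F_k-\sum_{i\le k}g(X_i)\Big)^2\le\frac{k^2}{n^2}\operatorname{Var}F.$$

*Proof.* The Hoeffding decomposition writes $F-\mathbb EF$ as an orthogonal sum indexed by the nonempty subsets of $\{1,\dots,n\}$, and $F_k$ retains the subsets of $\{1,\dots,k\}$. By symmetry, a term of order $j$ has a variance $s_j$ depending only on $j$. Thus $\operatorname{Var}F=\sum_{j\ge1}\binom njs_j$, and the two left sides are $\sum_{j\ge1}\binom kjs_j$ and $\sum_{j\ge2}\binom kjs_j$. Now use $\binom kj\le(k/n)^j\binom nj$. ∎

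We call $g$ the *first projection* of $F$.

**Lemma A.2.** *If $\tau_k<1$ and $n\ge k$, then $\tau_n^2\le k\tau_k/(n(1-\tau_k))$.*

*Proof.* Let $\nu=(Q_k^{\rm in}\wedge Q_k^{\rm out})/(1-\tau_k)$, a probability measure. Its density $w$ with respect to $Q_k^{\rm out}$ has mean one and is at most $1/(1-\tau_k)$. Hence $\operatorname{Var}w(T_k)\le\tau_k/(1-\tau_k)$. For any test $\psi$, Cauchy–Schwarz and Lemma A.1 give

$$\Big|\int\psi\,d(\nu P^{n-k})-\int\psi\,dQ_n^{\rm out}\Big|=|\operatorname{Cov}(w(T_k),\psi(T_n))|\le\frac12\sqrt{\frac kn\cdot\frac{\tau_k}{1-\tau_k}}.$$

For $k\ge2$, the same argument applies to $Q_n^{\rm in}$ with $(k-1)/(n-1)\le k/n$ in place of $k/n$. For $k=1$ we have $\nu=\delta_x$, so $\nu P^{n-1}=Q_n^{\rm in}$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

In case (a), choose Borel sets $N_k$ with $Q_k^{\rm in}(N_k)=1$ and $Q_k^{\rm out}(N_k)=0$. The test equal to $1$ on $N_S$ and to $\alpha$ elsewhere has advantage $1-\alpha$. Since $\tau_1=1$, we have $P(\{x\})=0$. For any $c$, the function $h=c\mathbf 1_{\{x\}}$ is therefore additive, with $H_k=c\mathbf 1_{N_k}$, and vanishes $P$-a.e. Hence $\kappa(x)=\infty$.

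Now assume case (b). Lemma A.2 gives (4). For tests $\psi_n$ with $\mathbb E\psi_n(T_n)=\alpha$, define

$$h_n(z)=\sqrt n\,\big(\mathbb E\psi_n(z+T_{n-1})-\alpha\big).$$

Then $h_n(x)$ is $\sqrt n$ times the advantage, and $h_n/\sqrt n$ is the first projection of $\psi_n(T_n)$. By symmetry, for every $w\in L^2(P)$ with mean zero,

$$\mathbb E[h_n(X)w(X)]=\mathbb E\Big[\psi_n(T_n)\,n^{-1/2}\sum_{i\le n}w(X_i)\Big].\tag{A1}$$

Put $q=\Phi^{-1}(1-\alpha)$, so that $\varphi(q)=c_\alpha$.

**Lemma A.3 (Compactness).** *The sequence $h_n$ is bounded in $L^2(P+\delta_x)$. Every weak limit point $h$ is additive and satisfies $\mathbb Eh(X)=0$ and $\mathbb Eh(X)^2\le c_\alpha^2$.*

*Proof.* Lemma A.1 gives $\mathbb Eh_n(X)^2\le1/4$, and Lemma A.2 bounds $|h_n(x)|\le\sqrt n\,\tau_n$. Pass to a subsequence converging weakly to $h$. Then $\mathbb Eh(X)=0$ and $h_n(x)\to h(x)$.

*The norm.* Suppose $s^2=\mathbb Eh(X)^2>0$, and put $W_n=\sum_{i\le n}h(X_i)/(s\sqrt n)$. We have $\psi W\le q\psi+(W-q)_+$ whenever $0\le\psi\le1$. By (A1), the central limit theorem and uniform integrability,

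$$s=\lim\mathbb E[\psi_n(T_n)W_n]\le q\alpha+\int_q^\infty(t-q)\varphi(t)\,dt=c_\alpha.$$

*Additivity.* Fix $k$ and put $H_{n,k}(t)=\sqrt n\,(\mathbb E\psi_n(t+T_{n-k})-\alpha)$. Let $\tilde h_n/\sqrt n$ be the first projection of $\psi_n(x+T_{n-1})$. Apply the second inequality of Lemma A.1 to $\psi_n(T_n)$ and to $\psi_n(x+T_{n-1})$. In $L^2$ it gives

$$H_{n,k}(T_k)-\sum_{i\le k}h_n(X_i)\to0,\qquad H_{n,k}(x+T_{k-1})-h_n(x)-\sum_{i<k}\tilde h_n(X_i)\to0.\tag{A2}$$

To compare $\tilde h_n$ with $h_n$, let $a=\lfloor n/2\rfloor$, $b=n-a$, and

$$\xi_n(t)=\mathbb E\psi_n(t+x+T_{a-1})-\mathbb E\psi_n(t+T_a).$$

Then $|\xi_n|\le\tau_a$. The first projection of $\xi_n(T_b)$, evaluated at $z$, is

$$\big[\mathbb E\psi_n(z+x+T_{n-2})-\mathbb E\psi_n(x+T_{n-1})\big]-\big[\mathbb E\psi_n(z+T_{n-1})-\alpha\big]=\frac{\tilde h_n(z)-h_n(z)}{\sqrt n}.$$

By Lemma A.1, $\mathbb E(\tilde h_n-h_n)(X)^2\le n\tau_a^2/b\to0$. So (A2) also holds with $h_n$ in place of $\tilde h_n$.

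The map $H\mapsto(H(T_k),H(x+T_{k-1}))$ is an isometry from $L^2(Q_k^{\rm out}+Q_k^{\rm in})$ into a product of two $L^2$ spaces. Its range is a closed subspace, hence weakly closed. The pairs

$$\Big(\sum_{i\le k}h_n(X_i),\ h_n(x)+\sum_{i<k}h_n(X_i)\Big)$$

converge weakly to the corresponding pair for $h$, and by (A2) their distance from the range tends to zero. The pair for $h$ therefore lies in the range. This is (2). ∎

We also need a uniqueness property:

$$\text{an additive function that vanishes }P\text{-a.e. vanishes at }x.\tag{A3}$$

Indeed, for such a function $h$, we have $H_k=0$ a.e. under $Q_k^{\rm out}$ and $H_k=h(x)$ a.e. under $Q_k^{\rm in}$. For some $k$ these two measures are not mutually singular, so $h(x)=0$.

**Lemma A.4 (Attainment).** *Let $u$ be additive with $\mathbb Eu(X)=0$ and $\mathbb Eu(X)^2=1$, and let $U_n$ be its functions from (2). Let $\psi_n$ be the level-$\alpha$ test that rejects for large $U_n$. Then $h_n(x)\to c_\alpha u(x)$.*

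*Proof.* By the central limit theorem, the threshold for $U_n/\sqrt n$ tends to $q$, and the probability of a tie under $Q_n^{\rm out}$ tends to zero. Let $w\in L^2(P)$ have mean zero, and let $(N_u,N_w)$ be a centered Gaussian vector with the covariance of $(u(X),w(X))$. The bivariate central limit theorem, uniform integrability and (A1) give

$$\mathbb E[h_n(X)w(X)]\to\mathbb E[\mathbf 1\{N_u>q\}N_w]=c_\alpha\,\mathbb E[u(X)w(X)].$$

Every weak limit point $h$ in Lemma A.3 thus equals $c_\alpha u$ $P$-a.e. Applying (A3) to $h-c_\alpha u$ gives $h(x)=c_\alpha u(x)$. Since every subsequence has a weak limit point, the claim follows. ∎

We can now prove (3). Choose $\psi_n$ with advantage within $1/n$ of $A_n(x)$. For every weak limit point $h$, Lemma A.3 shows that $h/c_\alpha$ is admissible in the definition of $\kappa(x)$. Hence $\limsup\sqrt nA_n(x)\le c_\alpha\kappa(x)$.

Conversely, let $u$ be admissible with $u(x)>0$. By (A3) its variance is positive, and normalizing the variance to one does not decrease $u(x)$. Lemma A.4 then gives $\liminf\sqrt nA_n(x)\ge c_\alpha u(x)$. Taking the supremum, and noting that $A_n(x)\ge0$, we obtain $\liminf\sqrt nA_n(x)\ge c_\alpha\kappa(x)$. Finally, (4) shows that $\kappa(x)<\infty$. ∎

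### A.3 Proof of Theorem 2

**(a)** Some power of $P$ dominates a nonzero, bounded, integrable function $w\ge0$. The convolution $w*w$ is continuous and positive on some ball. Its convolution powers are continuous and positive on arbitrarily large balls. So for every $R$ there are $k$, $c>0$ and an open ball $B$ of radius $R$ with

$$P^k\ge c\,\mathrm{Leb}|_B.\tag{A4}$$

Take any $r>0$ with $\mathbb P(|X|\le r)\ge1/2$, and apply (A4) with $R=2r$. If $|x|\le r$, both $Q_{k+1}^{\rm in}$ and $Q_{k+1}^{\rm out}$ dominate $c/2$ times Lebesgue measure on the concentric ball of radius $r$. Hence

$$\sup_{|x|\le r}\tau_{k+1}(x)<1.\tag{A5}$$

Since $r$ can be arbitrarily large, every $x$ is non-singular.

Let $h\in L^2(P)$ be additive, and take any $R$ in (A4). Then $H_k$ is integrable on $B$, and

$$H_{2k}(s+t)=H_k(s)+H_k(t)\quad\text{for Lebesgue-a.e. }(s,t)\in B\times B.$$

The distributional operator $\partial_{s_j}-\partial_{t_j}$ annihilates the left side. Thus $\partial_jH_k(s)=\partial_jH_k(t)$ on $B\times B$, so each $\partial_jH_k$ is constant on $B$. It follows that $H_k(t)=\langle u,t\rangle+b$ a.e. on $B$, for some $u$ and $b$.

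By (2), for $(P+\delta_x)$-a.e. $z$ we have $H_{k+1}(z+t)=h(z)+H_k(t)$ for a.e. $t\in B$. Equivalently,

$$H_{k+1}(y)-\langle u,y\rangle=h(z)-\langle u,z\rangle+b\quad\text{for a.e. }y\in B+z.$$

For $|z|,|z'|<R$, the balls $B+z$ and $B+z'$ intersect. So $h$ agrees $(P+\delta_x)$-a.e. on $\{|z|<R\}$ with an affine function.

A spread-out law is not supported on a hyperplane, so this affine function is the same for all large $R$. Hence $h$ is affine $(P+\delta_x)$-a.e., and its slope lies in $V$ because $h\in L^2(P)$. Conversely, affine functions are additive. Therefore $\kappa(x)=\operatorname{Mah}(x)$.

**(b)** Both laws are atomic. They fail to be mutually singular for some $k$ exactly when

$$x+z_1+\dots+z_{k-1}=z_1'+\dots+z_k'\tag{A6}$$

for some atoms $z_i,z_i'$ of $P$. This is equivalent to $x-z_0\in\Gamma$.

For additive $h$, define $\ell(\sum_i(z_i-z_i'))=\sum_i(h(z_i)-h(z_i'))$. Two representations of the same element of $\Gamma$ can be rearranged into two equally long lists of atoms with the same sum. So (2) shows that $\ell$ is well defined, and it is clearly a homomorphism. We have $h(z)=h(z_0)+\ell(z-z_0)$ at every atom, and also at $x$ by (2) and (A6). Conversely, $c+\ell(\cdot-z_0)$ is additive, with $H_k(t)=kc+\ell(t-kz_0)$ on the countable set $kz_0+\Gamma$.

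A discrete subgroup of $\mathbb R^d$ has a basis that is linearly independent over $\mathbb R$. Every $\ell$ then extends to a linear form, which gives $\kappa(x)=\operatorname{Mah}(x)$.

In the rationally independent case, every function on the atoms is additive. For $h$ of mean zero,

$$h(x)=\mathbb E\Big[h(X)\Big(\frac{\mathbf 1\{X=x\}}{P(\{x\})}-1\Big)\Big],$$

and Cauchy–Schwarz, with its equality case, gives $\kappa(x)^2=1/P(\{x\})-1$. ∎

### A.4 Proofs of Corollaries 3 and 4

For Corollary 3, apply Lemma A.4 to the law of $Y$ with $u(y)=\pm(y-\mathbb EY)/\sigma$, choosing the sign so that $u(\langle x,x\rangle)>0$. The resulting test is Gaussian LiRA, which proves the formula. In the spread-out case, non-singularity and optimality follow from Theorems 1 and 2(a). The sharper remainder is proved in Appendix A.7.

For Corollary 4, Lemma A.2 and (A5) give, for $|y|\le1$,

$$\|(\delta_y-\delta_0)P^n\|\le2\tau_{n+1}(y)+2\tau_{n+1}(0)\le K/\sqrt n.$$

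Splitting an arbitrary shift into steps of length at most one, we get

$$\|(\delta_y-\delta_0)P^n\|\le K(1+|y|)/\sqrt n\qquad(y\in\mathbb R^d).\tag{A7}$$

This step uses no moment of $P$. Since $\delta_x-P=\int(\delta_x-\delta_z)\,P(dz)$, it follows that $\sqrt S A_S(x)\le K(1+|x|+\mathbb E|X|)$. Dominated convergence and Theorems 1 and 2(a) finish the proof. ∎

### A.5 Proof of Proposition 5

For a probability measure $Q$ and a finite signed measure $\Delta$ of total mass zero, put

$$\Psi(Q,\Delta)=\sup\Big\{\int\psi\,d\Delta:\ 0\le\psi\le1,\ \int\psi\,dQ=\alpha\Big\}.$$

Thus $A_S(x)=\Psi(Q_S^{\rm out},Q_S^{\rm in}-Q_S^{\rm out})$ and $\Psi(g)=\Psi(f,g)$.

**Lemma A.5.** *We have $\bar\alpha\|\Delta\|/2\le\Psi(Q,\Delta)\le\|\Delta\|/2$ and*

$$|\Psi(Q,\Delta)-\Psi(Q',\Delta')|\le\|\Delta-\Delta'\|+\bar\alpha^{-1}\|Q-Q'\|\max(\|\Delta\|,\|\Delta'\|).$$

*Proof.* The upper bound on $\Psi$ is immediate. For the lower bound, take $\psi=\alpha+\bar\alpha(\mathbf 1_N-Q(N))$, where $N$ is the positive set in a Hahn decomposition of $\Delta$.

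For the last claim, let $\int\psi\,dQ=\alpha$ and $\beta=\int\psi\,dQ'$. If $\beta\ge\alpha$, put $\psi'=\alpha\psi/\beta$. Otherwise put $1-\psi'=(1-\alpha)(1-\psi)/(1-\beta)$. Then $\psi'$ has level $\alpha$ under $Q'$, and $\sup|\psi-\psi'|\le\|Q-Q'\|/\bar\alpha$. This gives one direction of the inequality, and symmetry gives the other. ∎

If $P$ is not a point mass, the continuous function $|\hat P|$ takes every value in some interval $[r_0,1]$ with $r_0<1$. For large $S$, choose $t$ with $|\hat P(t)|=1-1/S$. Then

$$\|Q_S^{\rm in}-Q_S^{\rm out}\|\ge|\hat P(t)|^{S-1}\,|e^{i\langle t,x\rangle}-\hat P(t)|\ge\frac{(1-1/S)^{S-1}}S\ge\frac1{eS}.$$

Lemma A.5 proves the proposition. ∎

### A.6 Proof of Theorem 6

Let $R_n$ be the law of $(X-\mu_n)/B_n$, and let $G_n$ be the law of $n\mu_n+B_nZ$. We use the following standard facts about domains of attraction (Kallenberg, 2002, Chapter 15; Meerschaert and Scheffler, 2001).

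- **(F1)** $B_n$ is regularly varying with index $1/\gamma$, and $\mathbb E|X|^p<\infty$ for $0<p<\gamma$. The transform $\hat f$ has no zeros, and $|\hat f(t)|\le e^{-c|t|^\gamma}$.
- **(F2)** $R_n^{k_n}$ converges weakly to $f_t$ whenever $k_n/n\to t>0$. The sequences $n\int\min(1,|y|^2)\,dR_n$ and $n\int_{|y|\le1}y\,dR_n$ are bounded.
- **(F3)** For $r>0$, $nR_n(|y|>r)\to\lambda r^{-\gamma}$, where $\lambda>0$ if $\gamma<2$ and $\lambda=0$ if $\gamma=2$.

All derivatives of $f$ are integrable. Indeed, removing the jumps of size greater than one from $Z$ leaves a Schwartz density, and $f$ is a mixture of its translates.

Write $\|g\|_{(j)}$ for the sum of the $L^1$ norms of the derivatives of $g$ of order at most $j$. Put $\mathcal L_n=n(R_n-\delta_0)$. Taylor's formula in $L^1$ and (F2) give

$$\|(\delta_v-\delta_0)g\|\le K\min(1,|v|)\|g\|_{(1)},\qquad\|\mathcal L_ng\|\le K\|g\|_{(2)}.\tag{A8}$$

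Finally, set

$$D=\delta_x-P,\qquad\rho_n(x)=\min\Big(1,\frac{|x-\mu_n|}{B_n}\Big)+\frac1n.$$

Constants in this subsection do not depend on $x$.

**Step 1: $\varepsilon_n:=\|P^n-G_n\|\to0$.** Characteristic functions converge locally uniformly. So there is $j_0$ such that, for $j\ge j_0$, we have $B_{j+1}\le2B_j$ and

$$|\hat P(s/B_j)|^j\le e^{-c}\qquad(1\le|s|\le2).$$

Suppose $n\ge j_0$ and $1\le|t|\le B_n/B_{j_0}$. Let $j\ge j_0$ be the least integer with $B_j|t|/B_n\ge1$. Then $j\le n$ and $B_j|t|/B_n\le2$. Potter's bound for regularly varying sequences gives $|t|\le2B_n/B_j\le K(n/j)^{2/\gamma}$. Hence

$$|\hat P(t/B_n)|^n\le e^{-cn/j}\le e^{-c'|t|^{\gamma/2}}.$$

Let $J$ be a probability measure whose characteristic function vanishes outside the ball of radius $1/B_{j_0}$. After centering by $n\mu_n$ and scaling by $B_n$, the characteristic function of $P^nJ$ converges to $\hat f$, and the last display provides an integrable dominating function. The densities therefore converge pointwise, and Scheffé's lemma gives $\|P^nJ-G_n\|\to0$. By (A7) and bounded convergence, $\|P^nJ-P^n\|\to0$ as well.

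**Step 2: replacing $P^n$ after applying $D$.** Step 1 gives no rate, so a further argument is needed. For $n/3\le k\le n$, both families $(T_k-k\mu_n)/B_n$ and $(T_k-k\mu_k)/B_n$ are tight, by (F1) and (F2). Their difference is deterministic, so

$$|\mu_n-\mu_k|\le KB_n/n,\qquad\text{and hence}\qquad\rho_k(x)\le K\rho_n(x).\tag{A9}$$

Also, (A8) and an affine change of variables give $\|DG_n\|\le K\rho_n(x)$.

For $n\ge2$, let $k=\lfloor n/2\rfloor$ and $l=\lceil n/2\rceil$. The identity

$$D(P^n-G_kG_l)=(DP^k)(P^l-G_l)+(DG_l)(P^k-G_k)$$

implies

$$\|D(P^n-G_kG_l)\|\le\varepsilon_l\|DP^k\|+\varepsilon_k\|DG_l\|.\tag{A10}$$

Put $L_n=\sup_x\|DP^n\|/\rho_n(x)\le2n$. Since $\|DG_kG_l\|\le\|DG_l\|$, (A9) and (A10) give $L_n\le K+K\varepsilon_lL_k$. For large $n$ we have $K\varepsilon_l\le1/2$, so $L_n$ is bounded by induction. Substituting back into (A10),

$$\|D(P^n-G_kG_l)\|\le K(\varepsilon_k+\varepsilon_l)\,\rho_n(x).\tag{A11}$$

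**Step 3: $\mathcal L_nf\to\dot f$ in $L^1$.** For $N\ge2$,

$$R_n^N-\delta_0-\frac Nn\mathcal L_n=\frac{\mathcal L_n^2}{n^2}\sum_{j=0}^{N-2}(N-1-j)R_n^j.$$

Applying (A8) twice gives $\|\mathcal L_n^2f\|\le K\|f\|_{(4)}$. Therefore

$$\Big\|\frac nN(R_n^Nf-f)-\mathcal L_nf\Big\|\le K\frac Nn.$$

Take $N=\lfloor\eta n\rfloor$ with $\eta>0$ fixed. Convolution with an integrable function turns weak convergence into $L^1$ convergence, so (F2) gives $R_n^Nf\to f_{1+\eta}$ in $L^1$. Hence

$$\limsup_n\|\mathcal L_nf-(f_{1+\eta}-f)/\eta\|\le K\eta.$$

Letting $\eta\downarrow0$ shows that $\mathcal L_nf$ is Cauchy in $L^1$ and that its limit is the right derivative $\dot f$.

**Step 4: the expansion.** Apply (A11) with $n=S-1$, and use the coordinate $(t-S\mu_S)/B_S$. In this coordinate, $Q_S^{\rm out}$ becomes $R_S^S$, and $Q_S^{\rm in}-Q_S^{\rm out}=DP^{S-1}$ becomes a signed measure $\Delta_{S,x}$. The measure $DG_kG_l$ becomes $(\delta_v-R_S)g_S$, where $g_S$ is the density of $(W-(S-1)\mu_S)/B_S$ with $W\sim G_kG_l$.

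By stability, $g_S$ is the density of $s_SZ+b_S$ for some $s_S>0$ and $b_S\in\mathbb R^d$, neither depending on $x$. By Step 1 and (F2), this law converges weakly to that of $Z$. Convergence of types gives $s_S\to1$ and $b_S\to0$. Translations and dilations are continuous in $L^1$, so $\|g_S-f\|_{(2)}\to0$.

Combining this with (A8), (A9), (A11) and Step 3, we obtain, uniformly in $x$,

$$\big\|\Delta_{S,x}-\big(f(\cdot-v)-f-\dot f/S\big)\big\|=o(\rho_S(x)).\tag{A12}$$

**Step 5: the advantage.** Both measures in (A12) have norm at most $K\rho_S(x)$, and $\|R_S^S-f\|=\varepsilon_S\to0$. Lemma A.5 gives

$$A_S(x)=\Psi\big(f(\cdot-v)-f-\dot f/S\big)+o(\rho_S(x)),\qquad A_S(x)\le K\rho_S(x).\tag{A13}$$

For $v\ne0$, evaluate Fourier transforms at $t=v/(|v|\max(1,|v|))$. Here $|t|\le1$ and $\langle t,v\rangle=\min(1,|v|)$. Since $|\hat f|$ is bounded below on the unit ball, $\|f(\cdot-v)-f\|\ge c\min(1,|v|)$. By Lemma A.5 and (A13),

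$$A_S(x)\ge c\min(1,|v|)-K/S-o(\rho_S(x)).$$

A suitable convex combination of this bound and Proposition 5 yields $A_S(x)\ge c\rho_S(x)$ for all $x$ and all large $S$. The error in (A13) is therefore a relative error $o(1)$. ∎

### A.7 Remaining proofs

**Corollary 7.** The functional $\Psi$ is positively homogeneous and Lipschitz in $L^1$.

If $\gamma>1$, then $B_S=o(S)$, so $B_S(f(\cdot-v)-f-\dot f/S)\to-\langle x-m,\nabla f\rangle$ in $L^1$. If $\gamma<1$, then $S=o(B_S)$, so $S(f(\cdot-v)-f-\dot f/S)\to-\dot f$. Positivity of both limits follows from the lower bound in Theorem 6.

If $\gamma=1$, then $B_n/n=n^{o(1)}$. Summing (A9) over dyadic scales gives $|\mu_S|\le S^{o(1)}$, and Theorem 6 gives the claim.

For the average, Theorem 6 gives $\bar A_S\asymp\mathbb E\min(1,|X-\mu_S|/B_S)+1/S$. For $\gamma>1$, dominated convergence shows that this is of order $1/B_S$. For $\gamma\le1$ and any $0<p<\gamma$, the expectation is at most $\mathbb E|X-\mu_S|^p/B_S^p\le S^{-p/\gamma+o(1)}$. Let $p\uparrow\gamma$. ∎

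**Corollary 8.** Put $M_S=\max_{i\le S}|X_i-\mu_S|/B_S$. Theorem 6 gives $A_S^{\max}\asymp\min(1,M_S)+1/S$, and (F3) gives $\mathbb P(M_S\le r)\to\exp(-\lambda r^{-\gamma})$. This proves part 2 and the first assertion of part 1.

With finite covariance, take $B_S=\sqrt S$. Then $f$ is the $N(0,\Sigma)$ density, and the Neyman–Pearson lemma gives $\Psi(-\langle v,\nabla f\rangle)=c_\alpha\operatorname{Mah}(x)/\sqrt S$. Also $\|f(\cdot-v)-f+\langle v,\nabla f\rangle\|\le K|v|^2$. Since $M_S\to0$ in probability, uniformly in $i\le S$,

$$A_S(X_i)=(1+o_{\mathbb P}(1))\,c_\alpha\operatorname{Mah}(X_i)/\sqrt S+O(1/S).$$

The maximum of $\operatorname{Mah}(X_i)$ is nondecreasing in $S$ and eventually positive, so the last term is negligible after maximizing. For a regularly varying tail of index $-p$, we have $\max_i|X_i|=S^{1/p+o_{\mathbb P}(1)}$, which gives the stated exponent. ∎

**The remainder in Corollary 3.** Work in dimension one, writing $P$ for the law of $Y$, $m$ for its mean and $x$ for the target score. Take $G_n=N(nm,n\sigma^2)$.

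A spread-out law with a finite third moment satisfies $\varepsilon_n=O(n^{-1/2})$ (Sirazhdinov and Mamatov, 1962). This also follows from Bally and Caramellino (2016, Theorem 2.6 with $r=2$), applied to a power of $P$ satisfying (A4).

For fixed $x$, the right side of (A11) is thus $O(1/n)$. Here $g_S$ is the $N(0,(1-1/S)\sigma^2)$ density, so $\|g_S-f\|_{(2)}=O(1/S)$. Taylor's formula and (A8) give

$$\|\Delta_{S,x}+(x-m)f'/\sqrt S\|=O(1/S).$$

Since $\varepsilon_S=O(S^{-1/2})$, the scaled level-$\alpha$ threshold is within $O(S^{-1/2})$ of the corresponding quantile of $f$. Integrating over the rejection region gives

$$\mathrm{TPR}-\alpha=\frac{c_\alpha|x-m|}{\sigma\sqrt S}+O(1/S).$$

Taking logarithms proves the claim. ∎

**Remark 9.** By symmetry assume $x>m$. Let $q_\alpha$ be the upper $\alpha$-quantile of $f$. By Step 1 and (A12), the threshold test has advantage $(1+o(1))(x-m)f(q_\alpha)/B_S$. The optimal advantage is $(1+o(1))(x-m)\Psi(-f')/B_S$.

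A symmetric stable density satisfies $f(y)\sim cy^{-1-\gamma}$ as $y\to\infty$, so $f(q_\alpha)\asymp\alpha^{1+1/\gamma}$ as $\alpha\to0$. On the other hand, a test that rejects with probability proportional to $\alpha$ on a fixed interval where $f'<0$ shows that $\Psi(-f')\ge c\alpha$ for small $\alpha$. The limiting ratio $\Psi(-f')/f(q_\alpha)$ is therefore at least $c\alpha^{-1/\gamma}$. ∎
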